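# Local, Global, or Neither: Basins of Convergence for Transformers on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on a binary Markov chain may learn the transition kernel, or it may stop at the marginal distribution. Makkuva et al. determined which outcome occurs for a two-parameter model with attention switched off. They left open the same question with attention, and studied the unrestricted transformer through experiments. We prove results in both settings. For their model with attention, we find a second conserved quantity, given by Airy functions, and use it to determine the outcome from every initialization. This proves their conjecture on Gaussian initialization. It also reveals a surface of initializations from which the parameters diverge. We then drop the low-rank parameterization. For weight-tied softmax transformers of any depth and width, with all parameters trained together, small Gaussian initialization leads with high probability to an exact global minimum if the chain is positively correlated, and to a bad local minimum if it is negatively correlated. We also find the escape time and an initialization that succeeds in both regimes.

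## 1 Introduction

Markov chains are a convenient source of data for the theory of transformers, because the optimal predictor is known and training can still fail to find it. For a binary chain with switching probabilities $p$ and $q$, a weight-tied transformer has global minima that predict the Markov kernel. It can also have local minima that predict only the marginal [2].

Makkuva et al. [1] ask which of these minima gradient flow reaches. Their main result [1, Thms. 2 and 8] gives the basins of convergence for a rank-one model with an embedding scalar $e$ and a feed-forward scalar $w$. In that model, small Gaussian initialization fails when $p+q>1$ and succeeds when $p+q<1$. Once an attention scalar $a$ is trained as well, they leave the basins open and state the failure of Gaussian initialization as a conjecture [1, Sec. 4.1 and Thm. 11]. Their evidence for the unrestricted model is empirical.

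This paper strengthens their theorem in three ways.

- ***Basins with attention:*** We classify every initialization $(e,w,a)\in\mathbb R^3$ (Thm. 1) and prove the conjecture (Cor. 1). The classification also corrects [1, Thm. 3], which asserts convergence from every initialization.
- ***The full model:*** We prove the Gaussian dichotomy for softmax transformers with any number of layers and heads, any width, and no rank assumption (Thm. 2). The parameters converge, and for $p+q<1$ the limit predicts the kernel exactly.
- ***Other initializations:*** For the full model, we treat embeddings of arbitrary size and find a sharp constant for the admissible spread of the positional embeddings. We also give an initialization that works on both sides of $p+q=1$ (Thm. 3).

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm of all entries. We write $\sigma$ for the sigmoid and $\ell_{\log}(z)=\log(1+\exp(-z))$. The Airy functions $\mathrm{Ai}$ and $\mathrm{Bi}$ are the standard solutions of $y''=zy$. The largest zeros of $\mathrm{Ai}$ and $\mathrm{Ai}'$ are $z_A=-2.3381\ldots$ and $z_A'=-1.0187\ldots$, respectively.

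## 2 Problem Setting

**Input data.** The input $(x_n)_{n\ge1}$ is a stationary chain on $\{0,1\}$. It moves from $0$ to $1$ with probability $p$ and from $1$ to $0$ with probability $q$, where $p,q\in(0,1)$ and $p+q\ne1$. Its stationary law is $(\pi_0,\pi_1)=(q,p)/(p+q)$. Put

$$
\rho=1-p-q,\qquad \mu=2\pi_0\pi_1\rho,\qquad \lambda=\log\frac{(1-p)(1-q)}{pq},\qquad b_\pi=\log\frac pq .
$$

The numbers $\rho,\mu,\lambda$ have the same sign.

**Transformer architecture.** Position $n\le N$ is embedded as $\mathbf x_n=x_n\mathbf e+\mathbf p_n\in\mathbb R^d$. A layer maps $(\mathbf x_n)$ to $(\mathbf z_n)$ by

$$
\mathbf y_n=\mathbf x_n+\sum_h\mathbf W_O^h\sum_{i\le n}\mathrm{att}^h_{n,i}\,\mathbf W_V^h\mathbf x_i,\qquad
\mathbf z_n=\mathbf y_n+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf y_n).
$$

Here $\mathrm{att}^h_{n,i}$ is the softmax over $i\le n$ of $\langle\mathbf W_Q^h\mathbf x_n,\mathbf W_K^h\mathbf x_i\rangle/\sqrt d$. We stack any number of layers, each with its own matrices. The output of the last layer gives $\mathrm{logit}_n=\langle\mathbf e,\mathbf z_n\rangle+b$, and $\sigma(\mathrm{logit}_n)$ is the predicted probability that $x_{n+1}=1$.

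We write $\boldsymbol\theta=(\mathbf e,\mathbf p,b,\mathbf W)$, where $\mathbf p=(\mathbf p_1,\dots,\mathbf p_N)$ and $\mathbf W$ lists all the matrices. This is the weight-tied model of [2], with several heads allowed. As there, $\mathbf W_O$ and $\mathbf W_V$ are separate parameters, whereas [1, Sec. 2] merges them.

**Loss and training.** The loss is

$$
L(\boldsymbol\theta)=\frac1N\sum_{n\le N}\mathbb E\,\ell_{\log}\big((2x_{n+1}-1)\,\mathrm{logit}_n\big).
$$

Since ReLU is not smooth, a *trajectory* is a locally absolutely continuous solution of

$$
\dot{\boldsymbol\theta}_t\in-\partial L(\boldsymbol\theta_t)\quad\text{for a.e. }t\ge0, \tag{GF}
$$

where $\partial$ is the Clarke subdifferential. Our results hold for every trajectory.

**Loss landscape.** We have $L\ge L_\star:=H(x_{n+1}\mid x_n)$, with equality exactly when the prediction is the Markov kernel. A *unigram point* is one with $\mathbf e=0$ and $b=b_\pi$. It predicts the marginal and has loss $L_\pi:=H(x_n)>L_\star$.

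Both models below involve the function

$$
\Lambda(s,c)=\mathbb E\,\ell_{\log}\big((2x_2-1)(sx_1+c)\big).
$$

All four values of $(x_1,x_2)$ have positive probability. Hence $\Lambda$ is analytic and coercive, with positive definite Hessian. Its minimum $L_\star$ is attained at $(\lambda,\log\frac p{1-p})$. Also $\Lambda(0,b_\pi)=L_\pi$ and

$$
\nabla\Lambda(0,b)=\big(\pi_1r(b)-\mu/2,\ r(b)\big),\qquad r(b):=\sigma(b)-\pi_1. \tag{1}
$$

**Our objective.** We address two questions.

> *(Q.1): What are the basins of convergence of the low-rank model when attention is trained?*
>
> *(Q.2): Does the sign of $1-p-q$ still decide the outcome of Gaussian initialization in the full model?*

## 3 Canonical Low-rank Parameterization

The model of [1, Sec. 4.1] has rank-one weights and linear attention. Its parameters are $\boldsymbol\theta=(e,w,a)$, and

$$
\mathrm{logit}_n=e^2\Big[\big(x_n-\tfrac12\big)(1+ae^2)(1+2w|w|)+w\,|w(1+ae^2)|\Big]+b.
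$$

As in [1], the bias is set to its optimal value at each $\boldsymbol\theta$. Only the coefficient of $x_n$ then matters. With

$$
v=e^2,\qquad m=v(1+av),\qquad B=1+2w|w|,\qquad s=mB,
$$

the loss is $L=\Phi(s)$, where $\Phi(s)=\min_c\Lambda(s,c)$. The function $\Phi$ is smooth, and $\Phi''=\Lambda_{ss}-\Lambda_{sc}^2/\Lambda_{cc}>0$. Moreover $\Phi'(\lambda)=0$ and $\Phi'(0)=-\mu/2$. Gradient flow reads

$$
(\dot e,\dot w,\dot a)=-\Phi'(s)\nabla s,\qquad \nabla s=\big(2e(1+2av)B,\ 4|w|m,\ v^2B\big). \tag{2}
$$

This field is locally Lipschitz, so solutions are unique. They exist for all $t\geq0$ because $\|\boldsymbol\theta_t-\boldsymbol\theta_0\|^2\le tL(\boldsymbol\theta_0)$.

### 3.1 Loss Landscape with Canonical Parameterization

The next lemma is [1, Thm. 10], together with the type of the critical points left unclassified there.

**Lemma 1 (Critical points).** *The critical points of $L$ are the global minima $\{s=\lambda\}$, the local minima $\{e=0,\ \lambda B<0\}$, the local maxima $\{e=0,\ \lambda B>0\}$, and the saddle points $\{m=B=0\}$. The last three sets have loss $L_\pi$.*

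*Proof.* By (2), $\nabla s=0$ exactly when $e=0$ or $m=B=0$. In both cases $s=0$. Near a point with $e=0$ and $B\ne0$, we have $sB\ge0$. Near a point with $m=B=0$, the function $s$ takes both signs. The types follow because $\Phi'(0)$ has the sign of $-\lambda$. ∎

## 4 Learning Dynamics

For $w\neq0$, the flow conserves the energy $e^2-2a^2-w^2-\mathrm{sign}(w)\log|w|$ [1]. This confines a trajectory only to a surface. We obtain a second constraint from the pair $(v,a)$. By (2),

$$
(\dot v,\dot a)=-\Phi'(s)\,vB\cdot\big(4(1+2av),\ v\big).
$$

So, whatever the values of $w$, $p$ and $q$, this pair moves along an orbit of the planar system

$$
\frac{dv}{d\tau}=4(1+2av),\qquad \frac{da}{d\tau}=v. \tag{3}
$$

A *track* is a maximal orbit of (3) in the half-plane $v>0$. To describe the tracks, set

$$
\kappa=4^{-1/3},\qquad z=\kappa(4a^2-v),\qquad \alpha=a/\kappa.
$$

Divide the half-plane into

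$$
\mathcal R_+=\Big\{z>z_A,\ \alpha>\frac{\mathrm{Ai}'(z)}{\mathrm{Ai}(z)}\Big\},\qquad
\mathcal R_0=\Big\{z>z_A,\ \alpha=\frac{\mathrm{Ai}'(z)}{\mathrm{Ai}(z)}\Big\},
$$

and the remainder $\mathcal R_-$.

**Lemma 2 (Second conservation law).** *The ratio*

$$
\big[\,\mathrm{Ai}'(z)-\alpha\,\mathrm{Ai}(z)\ :\ \mathrm{Bi}'(z)-\alpha\,\mathrm{Bi}(z)\,\big]
$$

*is constant on each track. Each track lies in one of the three regions, and $m$ is a smooth coordinate on it. Further:*

1. *In $\mathcal R_+$, the range of $m$ is $(0,\infty)$, and the track tends to a point with $v=0$ as $m\downarrow0$.*
2. *In $\mathcal R_0$, the range of $m$ is $(0,\infty)$, and $a\to-\infty$ and $av\to-1/2$ as $m\downarrow0$.*
3. *In $\mathcal R_-$, the range of $m$ is $\mathbb R$.*

Thus the closure of a track in $\mathcal R_\pm$ has exactly one point $(\bar v,\bar a)$ with $m=0$. We call it the *foot* of the track. It is found by solving one scalar equation in Airy functions, using the explicit formula (4) in App. A. Define

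$$
D=\begin{cases}(v-2a^2)-(\bar v-2\bar a^2)&\text{on }\mathcal R_\pm,\\ \infty&\text{on }\mathcal R_0,\end{cases}
\qquad
G=\begin{cases}w^2-\log(-w)-\frac{1+\log2}2&\text{if }w<0,\\ \infty&\text{if }w\ge0.\end{cases}
$$

Neither quantity depends on the chain. We write $s_0,D_0,G_0$ for the values at initialization.

**Theorem 1 (GF dynamics with attention).** *If $e_0=0$, the solution of (2) is constant. If $e_0\ne0$, then $\boldsymbol\theta_t$*

*(i) converges to a local minimum with loss $L_\pi$ if $\lambda s_0<0$, $(e_0^2,a_0)\in\mathcal R_+$ and $D_0<G_0$;*

*(ii) converges to a saddle point if $\lambda s_0\le0$ and $D_0=G_0<\infty$;*

*(iii) diverges if $p+q>1$, $(e_0^2,a_0)\in\mathcal R_0$ and $w_0\ge0$, in which case*

$$
e_t\to0,\qquad w_t\to0,\qquad a_t\sim-\big(\tfrac38|\mu|t\big)^{1/3},\qquad L(\boldsymbol\theta_t)\to L_\pi;
$$

*(iv) converges exponentially fast to a global minimum in every other case.*

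*Proof sketch.* If $s=mB$ has the sign of $\lambda$, it converges to $\lambda$. If it has the opposite sign, both factors shrink, and one of them must cross zero for training to succeed. The quantities $D$ and $G$ vanish exactly when $m$ and $B$ do, and they decrease at the same rate. So the smaller one identifies the factor that vanishes first. The factor $B$ can cross zero, while $m$ can do so only in $\mathcal R_-$. App. A proves Lemma 2 and the theorem. ∎

The following consequence, also proved in App. A, includes the conjecture [1, Thm. 11].

**Corollary 1 (Gaussian initialization).** *Let $\boldsymbol\theta_0\sim\mathcal N(0,\varepsilon^2\mathbf I_3)$. With probability at least $1-3\exp(-0.08/\varepsilon^2)$, the flow converges to a local minimum with loss $L_\pi$ if $p+q>1$, and to a global minimum if $p+q<1$.*

**Key insights.** If $a$ is frozen at $0$, the analogue of $D$ is $e^2$, and comparing it with $G$ gives the basins of [1]. In that model, every initialization with $w_0\ge0$ fails when $p+q>1$. Training the attention changes this. Take $p+q>1$, $a_0=0$ and $w_0\ge0$, and put

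$$
e_c=\big(4^{1/3}|z_A'|\big)^{1/2}=1.2717\ldots
$$

By Thm. 1, the flow reaches a bad local minimum if $|e_0|<e_c$, diverges if $|e_0|=e_c$, and reaches a global minimum if $|e_0|>e_c$. In particular, $(e_c,0,0)$ is a counterexample to the convergence claim of [1, Thm. 3]. That claim is correct off the surface in (iii).

Thm. 1 also identifies all initializations that succeed for every chain:

$$
\mathcal I_{\rm common}=\{e\ne0,\ G<D\}\ \cup\ \{(e^2,a)\in\mathcal R_-,\ D<G\}.
$$

### 4.1 Gradient Flow for the Full Model

We return to the transformer of Sec. 2, in which the bias is trained with everything else. Let $\mathcal I_\star$ be the interior of the set of points from which every trajectory converges to a global minimum. Define $\mathcal I_{\min}$ in the same way for convergence to a unigram point that is a local minimum. The architecture, $N$ and $(p,q)$ are arbitrary but fixed, and constants may depend on them.

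**Theorem 2 (Gaussian initialization of the full model).** *Let $\boldsymbol\theta_0=\varepsilon\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(0,\mathbf I)$.*

*(i) If $p+q>1$, then $\mathbb P(\boldsymbol\theta_0\in\mathcal I_{\min})\ge1-\exp(-c/\varepsilon^2)$ for some $c>0$ and all small $\varepsilon$.*

*(ii) If $p+q<1$, then for almost every $\boldsymbol\xi$ we have $\varepsilon\boldsymbol\xi\in\mathcal I_\star$ for all small $\varepsilon>0$. In particular, $\mathbb P(\boldsymbol\theta_0\in\mathcal I_\star)\to1$ as $\varepsilon\to0$. For almost every $\boldsymbol\xi$ and each $l\in(L_\star,L_\pi)$, the loss first falls below $l$ at time*

$$
\frac{(1+o(1))\log(1/\varepsilon)}{2\pi_0\pi_1(1-p-q)}.
$$

*Proof sketch.* The subspace $\{\mathbf W=0\}$ is invariant, and we analyze the flow on it globally. For $p+q>1$, it always ends at a local minimum of the full loss. For $p+q<1$, it ends at a global minimum whenever its loss falls below $L_\pi$. The Kurdyka–Łojasiewicz inequality extends both conclusions to nearby points with $\mathbf W\ne0$, including exact convergence. For (ii), we then show that $\mathbf e$ grows and the loss falls below $L_\pi$ while $\mathbf W$ is still $O(\varepsilon)$. Apps. B and C give the proof. ∎

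## 5 Effect of Initialization: Broader Implications

The same analysis applies to large embeddings. Let $\boldsymbol\Sigma(\mathbf p)$ be the covariance matrix of $\mathbf p_n$ when $n$ is uniform on $\{1,\dots,N\}$.

We also consider an initialization modeled on the experiment in [1, Sec. 5.2]. Fix a unit vector $\boldsymbol\omega$ and one feed-forward neuron. Let $\boldsymbol\theta^R$ have $\mathbf e=\mathbf p_n=R\boldsymbol\omega$ and $b=0$. The chosen neuron has row $\boldsymbol\omega^\top$ in $\mathbf W_1$ and column $-\boldsymbol\omega$ in $\mathbf W_2$. All other entries of $\mathbf W$ are zero.

**Theorem 3 (Basins of the full model).**

*(i) If $p+q>1$, then $\mathcal I_{\min}$ contains the whole subspace $\{\mathbf W=0\}$.*

*(ii) If $p+q<1$, then $\mathcal I_\star$ contains $(\mathbf e,\mathbf p,b,0)$ for almost every $(\mathbf e,\mathbf p,b)$ with*

$$
\operatorname{tr}\boldsymbol\Sigma(\mathbf p)<2d(1-p-q).
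$$

*For $N\le d$ this condition can be dropped. For $N>d$ its right side cannot be increased.*

*(iii) For each compact $\mathcal K\subset(0,1)^2$ there is $R_0$ such that $\boldsymbol\theta^R\in\mathcal I_\star$ for all $R\ge R_0$ and all $(p,q)\in\mathcal K$.*

*Proof.* See App. C. ∎

Both basins are open, so these outcomes survive small perturbations of all the parameters. Part (ii) describes an effect that the canonical model cannot show, since its positional embeddings are all equal. Widely spread positional embeddings can trap the full model even when $p+q<1$.

## 6 Related Works

The closest work is [1], which builds on the landscape results of [2]. Other related work falls into three groups.

(i) **Markovian data.** Nichani et al. [3] and Chen et al. [4] prove that simplified two-layer transformers learn induction heads under staged training. There the kernel must be inferred in context, whereas here it is fixed.

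(ii) **Training dynamics.** Chen et al. [5] study a one-layer attention model on Markov data from small initialization, by linearizing around successive critical points. Choi et al. [6] train tied and untied embeddings over large vocabularies. Their model has no attention, and they bound its prediction quality under perturbed gradient descent with weight decay. Both papers allow larger alphabets than ours, but neither identifies the limit of gradient flow for a full transformer.

(iii) **Methods.** Marcotte et al. [7] develop a general theory of conservation laws for gradient flow. In our setting, a second law exists locally simply because $L$ depends on one scalar. What Lemma 2 adds is its explicit form and its global geometry. Solving a Riccati equation by Airy functions is classical. Following a small initialization along an unstable direction is also a familiar technique; see, e.g., [8]. Lemma 4(b) below is the stability argument of Absil and Kurdyka [9], run with the nonsmooth inequality of [10]. Lemma 5 extends the Hessian computation of [2].

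## 7 Conclusion

We determined the basins of the canonical model with attention, and proved the Gaussian dichotomy for weight-tied transformers of any depth. The results concern population gradient flow on binary chains, without layer normalization. For the full model, we describe the basins only near $\{\mathbf W=0\}$ and near $\boldsymbol\theta^R$. Those proofs use the fact that every residual branch has two trainable factors. They do not cover the variant that trains $\mathbf W_O\mathbf W_V$ as a single matrix, which has a different gradient flow.

## A Gradient flow analysis with attention

### A.1 Proof of Lemma 2

We use these standard facts [11]. The Wronskian $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}$ is a positive constant. We have $\mathrm{Ai}>0$ on $(z_A,\infty)$ and $\mathrm{Ai}'(z_A)>0$. Every real solution of $y''=zy$ has zeros tending to $-\infty$. As $z\to+\infty$,

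$$
\mathrm{Ai}(z)\to0,\qquad \mathrm{Bi}(z)\to\infty,\qquad \frac{\mathrm{Ai}'(z)}{\mathrm{Ai}(z)}=-\sqrt z-\frac1{4z}+O(z^{-5/2}).
$$

Along (3), $dz/d\tau=-4\kappa$. Since $4\kappa^3=1$, it follows that $d\alpha/dz=-\kappa v=z-\alpha^2$. Given a point $(z_0,\alpha_0)$ with $v>0$, let $y$ solve $y''=zy$ with $y(z_0)=1$ and $y'(z_0)=\alpha_0$. The track through this point is

$$
a=\kappa\frac{y'}y,\qquad v=\frac{Q}{\kappa y^2},\qquad Q:=y'^2-zy^2, \tag{4}
$$

where $z$ ranges over the largest interval around $z_0$ on which $y>0$ and $Q>0$. The ratio in the lemma is the ratio of the Wronskians of $y$ with $\mathrm{Ai}$ and with $\mathrm{Bi}$, so it is constant. Also

$$
Q'=-y^2,\qquad \frac{dm}{d\tau}=4(1+2av)^2+v^3>0. \tag{5}
$$

Hence $m$ is a smooth coordinate, and it decreases in $z$.

As $z$ decreases from $z_0$, $Q$ increases and $y$ reaches a zero. On approaching that zero, $a,v,m\to+\infty$.

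To follow increasing $z$, let $\Omega=\mathrm{Ai}\,y'-\mathrm{Ai}'\,y$. This constant is a positive multiple of the coefficient of $\mathrm{Bi}$ in $y$.

- **In $\mathcal R_+$,** $\Omega>0$. Since $(y/\mathrm{Ai})'=\Omega/\mathrm{Ai}^2$, the function $y$ stays positive. It tends to $+\infty$, so by (5), $Q$ vanishes at a finite $z$. There $v=m=0$.
- **In $\mathcal R_0$,** $y$ is a positive multiple of $\mathrm{Ai}$, and $Q=\int_z^\infty y^2>0$. The track continues for all $z>z_0$, with $\alpha\sim-\sqrt z$ and $\kappa v=\alpha^2-z\sim1/(2\sqrt z)$. Hence $a\to-\infty$, $av\to-1/2$ and $m\to0$.
- **In $\mathcal R_-$,** $y$ has a zero to the right of $z_0$. To see this, suppose it has none. If $z_0>z_A$, then $\Omega<0$ by definition. If $z_0\le z_A$, then $\Omega=-\mathrm{Ai}'(z_A)y(z_A)<0$. Either way $y\to-\infty$, a contradiction. At the first such zero $z_1$ we have $Q(z_1)=y'(z_1)^2>0$, so $Q>0$ on $[z_0,z_1]$. As $z\uparrow z_1$, we get $a\to-\infty$, $v\to\infty$ and $m\to-\infty$.

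These three behaviors are mutually exclusive and depend only on the track. Therefore each track lies in one region. ∎

### A.2 Proof of Theorem 1

The case $e_0=0$ follows from Lemma 1, so let $e_0\ne0$. By uniqueness, the signs of $e$ and $w$ are preserved, and a nonconstant trajectory never reaches a critical point. The pair $(v_t,a_t)$ stays on one track. Since

$$
\dot s=-\Phi'(s)\|\nabla s\|^2, \tag{6}
$$

$s_t$ moves monotonically toward $\lambda$ and does not cross it. From (2),

$$
\frac{d}{dt}m^2=-2s\Phi'(s)\,v\,\frac{dm}{d\tau},\qquad \frac{d}{dt}B^2=-32\,s\Phi'(s)\,w^2. \tag{7}
$$

Put $k=v-2a^2$ and $h=w^2+\mathrm{sign}(w)\log|w|$. Then $dk/d\tau=4m/v$ and $dh/dw=B/|w|$. Together with (5), the first identity shows that $D\ge0$, with equality exactly when $m=0$. The second shows that $G\ge0$, with equality exactly when $B=0$.

The same identities give $\dot k=-4s\Phi'(s)$, and $\dot h=-4s\Phi'(s)$ if $w_0\neq0$. Thus, allowing infinite values,

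$$
D_t=D_0-I_t,\qquad G_t=G_0-I_t,\qquad I_t:=4\int_0^ts\,\Phi'(s)\,dt'. \tag{8}
$$

**Case 1: $\lambda s_0>0$.** Here $s_t$ stays between $s_0$ and $\lambda$, and $s\Phi'(s)$ does not change sign. By (7), $|m|$ and $|B|$ are monotone in the same direction. Their product is bounded away from $0$ and $\infty$, so both have finite nonzero limits.

By Lemma 2, $(v_t,a_t)$ converges. So does $w_t$, because $w\mapsto B$ is a homeomorphism of $\mathbb R$. The limit is a critical point with $s\ne0$. It is therefore a global minimum at which $\nabla s\ne0$. By (6) and $\Phi''>0$, $|s_t-\lambda|$ decays exponentially, and so does $\|\dot{\boldsymbol\theta}_t\|$.

**Case 2: $s_0=0$.** At least one of $D_0,G_0$ is zero. If both are, then $\boldsymbol\theta_0$ is a saddle point. Otherwise it is not critical. By (6), $\lambda s_t>0$ for small $t>0$, and Case 1 applies.

**Case 3: $\lambda s_0<0$.** Suppose first that $s_t$ reaches $0$ in finite time. It does so at a noncritical point, so by Case 2 the flow converges to a global minimum. Exactly one of $B$ and $m$ vanishes at that time. By (8) and Lemma 2, this gives, respectively,

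$$
\text{(a)}\ \ G_0<D_0,\qquad\text{or}\qquad\text{(b)}\ \ D_0<G_0\text{ and the track lies in }\mathcal R_- .
$$

Suppose now that $\lambda s_t<0$ for all $t$. Then $s\Phi'(s)>0$, so by (7), $m_t$ and $B_t$ have finite limits $m_\infty$ and $B_\infty$.

Unless the track lies in $\mathcal R_0$ and $m_\infty=0$, Lemma 2 shows that $\boldsymbol\theta_t$ converges. Its limit is a critical point with $s\neq\lambda$, so $m_\infty=0$. Hence $(v_t,a_t)$ tends to the foot, and $D_0=I_\infty<\infty$. If $w_0<0$, then $G_t\le G_0$ keeps $w_t$ away from $0$, so (8) passes to the limit for $G$ as well. There are two possibilities.

- (c) If $B_\infty=0$, the limit is a saddle point, and $D_0=G_0<\infty$.
- (d) If $B_\infty\ne0$, then $D_0<G_0$. By Lemma 1 the limit has $e=0$, so the track lies in $\mathcal R_+$. Thus $m_t>0$ and $\lambda B_\infty<0$, and the limit is a local minimum.

One possibility remains.

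- (e) The track lies in $\mathcal R_0$ and $m_\infty=0$. Then $a_t\to-\infty$ and $a_tv_t\to-1/2$, so $k_t\to-\infty$ and $I_\infty=\infty$. Since $G_t\ge0$, we must have $G_0=\infty=D_0$. In particular $w_0\ge0$, which gives $s_0>0$ and $\lambda<0$. Either $w_t\equiv0$ or $h_t\to-\infty$, so $w_t\to0$. Finally, $s_t\to0$ and
$$
\frac d{dt}a^3=-3\Phi'(s)(av)^2B\longrightarrow-\tfrac38|\mu|.
$$

The conditions on the initialization obtained in (a)–(e) are mutually exclusive. Since one of the five cases always occurs, each condition is also sufficient for its outcome. Together with Cases 1 and 2, this proves the theorem. ∎

### A.3 Proof of Corollary 1

Let $\boldsymbol\theta_0\in[-0.4,0.4]^3$ with $e_0\ne0$. Then $s_0>0$, which settles the case $p+q<1$.

On the rectangle $0\le v\le0.16$, $|a|\le0.5$, system (3) satisfies

$$
\frac{dv}{d\tau}\ge3.36,\qquad 0\le\frac{da}{dv}\le0.05,\qquad \frac{dk}{dv}=\frac{1+av}{1+2av}<1.1 .
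$$

Followed backward, the track therefore reaches $v=0$ inside the rectangle. So it lies in $\mathcal R_+$, and $D_0<0.176$. On the other hand, $G_0\ge G(-0.4)>0.22$. Thus Thm. 1(i) applies when $p+q>1$. Each coordinate lies outside $[-0.4,0.4]$ with probability at most $\exp(-0.08/\varepsilon^2)$. ∎

## B Gradient flow analysis for the full model

### B.1 Preliminaries

The loss $L$ is locally Lipschitz. It is definable in the real exponential field, which is o-minimal [12]. We use the following known results.

- **(F1)** [13] The inclusion (GF) has a local solution from every point. A locally uniform limit of solutions is a solution.
- **(F2)** [14] Along every solution, $\frac d{dt}L=-\|\dot{\boldsymbol\theta}\|^2$ for a.e. $t$.
- **(F3)** [10] For each $\bar{\boldsymbol\theta}$, with $\bar L=L(\bar{\boldsymbol\theta})$, there are $\nu>0$ and a continuous increasing $\psi$ on $[0,\nu)$, of class $C^1$ on $(0,\nu)$ and with $\psi(0)=0$, such that $\psi'(L-\bar L)\operatorname{dist}(0,\partial L)\ge1$ at all points near $\bar{\boldsymbol\theta}$ with $0<L-\bar L<\nu$.
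- **(F4)** (Łojasiewicz; see [15]) A bounded gradient trajectory of a real-analytic function converges to a critical point.
- **(F5)** [16] Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$ with everywhere invertible Jacobian. The points whose iterates converge to a fixed point at which $Df$ has spectral radius above $1$ form a null set.

By (F2) and Cauchy–Schwarz,

$$
\|\boldsymbol\theta_t-\boldsymbol\theta_{t'}\|^2\le|t-t'|\,L(\boldsymbol\theta_0), \tag{9}
$$

so solutions extend to all $t\geq 0$.

Write $\mathbf u=(\mathbf e,\mathbf p)$ and $\boldsymbol\eta=(\mathbf u,b)$. On $\{\mathbf W=0\}$, the loss is the analytic function

$$
L_0(\boldsymbol\eta)=\mathcal L(s,\mathbf c):=\frac1N\sum_n\Lambda(s,c_n),\qquad s=\|\mathbf e\|^2,\quad c_n=b+\langle\mathbf e,\mathbf p_n\rangle .
$$

Let $\mathbf g=(g_0,g_1,\dots,g_N)=\nabla\mathcal L(s,\mathbf c)$. The gradient flow of $L_0$ is

$$
\dot{\mathbf e}=-2g_0\mathbf e-\sum_{n\ge1}g_n\mathbf p_n,\qquad \dot{\mathbf p}_n=-g_n\mathbf e,\qquad \dot b=-\sum_{n\ge1}g_n. \tag{10}
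$$

### B.2 Technical lemmas

**Lemma 3 (Effect of the layers).** *On every bounded set, trajectories satisfy*

$$
\|\dot{\boldsymbol\eta}+\nabla L_0(\boldsymbol\eta)\|\le C\|\mathbf W\|^2\|\mathbf u\|,\qquad \|\dot{\mathbf W}\|\le C\|\mathbf W\|\|\mathbf u\|^2
$$

*for a.e. $t$. In particular, the trajectory from a point with $\mathbf W=0$ is unique, keeps $\mathbf W=0$, and solves (10).*

*Proof.* Let $\mathbf X$ denote a sequence of $N$ vectors. Call a locally Lipschitz map $F(\mathbf W,\mathbf X)$ *small* if, on bounded sets,

- its norm is $O(\|\mathbf W\|^2\|\mathbf X\|)$,
- its local Lipschitz constant in $\mathbf X$ is $O(\|\mathbf W\|^2)$, and
- its local Lipschitz constant in $\mathbf W$ is $O(\|\mathbf W\|\|\mathbf X\|)$.

Each attention branch is small because softmax is smooth. Each feed-forward branch is small because ReLU is $1$-Lipschitz and vanishes at $0$. If $F_1$ and $F_2$ are small, then so is $F_1+F_2(\mathbf W,\mathbf X+F_1)$. Hence the whole stack of layers has the form $\mathbf X\mapsto\mathbf X+F(\mathbf W,\mathbf X)$ with $F$ small, and

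$$
\mathrm{logit}_n=sx_n+c_n+\langle\mathbf e,F_n\rangle. \tag{11}
$$

The last term is $O(\|\mathbf W\|^2\|\mathbf u\|^2)$. Almost everywhere, its gradients in $\mathbf u$ and $\mathbf W$ are $O(\|\mathbf W\|^2\|\mathbf u\|)$ and $O(\|\mathbf W\|\|\mathbf u\|^2)$, respectively. Since

$$
\nabla L=\frac1N\sum_n\mathbb E\big[(\sigma(\mathrm{logit}_n)-x_{n+1})\nabla\mathrm{logit}_n\big],
$$

the stated bounds hold for the field $-\nabla L$ almost everywhere. They pass to $-\partial L$ by taking limits and convex hulls. Grönwall's inequality gives the last claim. ∎

**Lemma 4 (Stability).**

*(a) Suppose that every trajectory from $\boldsymbol\theta_0$ meets an open set $U$. Then there are $T$ and a neighborhood of $\boldsymbol\theta_0$ from which every trajectory meets $U$ by time $T$.*

*(b) Let $\bar{\boldsymbol\theta}$ be a local minimum and $V$ a neighborhood of it. Every trajectory that starts close enough to $\bar{\boldsymbol\theta}$ converges to a point of $V$ with loss $L(\bar{\boldsymbol\theta})$.*

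*Proof.* (a) Otherwise, there is a sequence of trajectories whose starting points tend to $\boldsymbol\theta_0$ and whose $j$-th member avoids $U$ on $[0,j]$. By (9), Arzelà–Ascoli and (F1), a subsequence converges to a trajectory from $\boldsymbol\theta_0$ that avoids $U$. This is a contradiction.

(b) Choose a closed ball of radius $2\delta$ around $\bar{\boldsymbol\theta}$, contained in $V$, on which (F3) applies and $\bar L\le L<\bar L+\nu$. Start within distance $\delta$ of $\bar{\boldsymbol\theta}$, with $\psi(L(\boldsymbol\theta_0)-\bar L)<\delta$.

While the trajectory is in the ball and $L>\bar L$, (F2) and (F3) give $\frac d{dt}\psi(L-\bar L)\le-\|\dot{\boldsymbol\theta}\|$. If $L$ reaches $\bar L$, the trajectory stops, by (F2). Its total length is therefore less than $\delta$, so it stays in the ball and converges. If its limiting loss exceeded $\bar L$, then (F3) would bound its speed away from zero, contradicting finite length. ∎

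By (b), every global minimum lies in $\mathcal I_\star$. By (a), a point lies in $\mathcal I_\star$ if every trajectory from it meets $\mathcal I_\star$, and likewise for $\mathcal I_{\min}$.

**Lemma 5 (Unigram points).** *Let $\bar{\boldsymbol\theta}=(0,\bar{\mathbf p},b_\pi,0)$, and let $\chi$ be the smallest eigenvalue of $\boldsymbol\Sigma(\bar{\mathbf p})$. If $\chi>2\rho$, then $\bar{\boldsymbol\theta}\in\mathcal I_{\min}$. If $\chi<2\rho$, then $\nabla^2L_0$ has a negative eigenvalue at this point.*

*Proof.* Put $\beta=b-b_\pi$. Let $\tilde{\mathbf p}_n$ be the output of the last layer on the all-zero input. It is not random, and it tends to $\bar{\mathbf p}_n$ as $\boldsymbol\theta\to\bar{\boldsymbol\theta}$. By (11) and the Lipschitz bound on $F$ in $\mathbf X$,

$$
\mathrm{logit}_n-b_\pi=\beta+\langle\mathbf e,\tilde{\mathbf p}_n\rangle+\|\mathbf e\|^2x_n+O(\|\mathbf W\|^2\|\mathbf e\|^2).
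$$

At logit $b_\pi$, the loss of one sample has first derivative $\pi_1-x_{n+1}$ and second derivative $\pi_0\pi_1$. We have $\mathbb E[\pi_1-x_{n+1}]=0$ and $\mathbb E[(\pi_1-x_{n+1})x_n]=-\pi_0\pi_1\rho$. So, as $\boldsymbol\theta\to\bar{\boldsymbol\theta}$, Taylor's formula gives

$$
L-L_\pi=\frac{\pi_0\pi_1}2\Big[\Big(\beta+\frac1N\sum_n\langle\mathbf e,\bar{\mathbf p}_n\rangle\Big)^2+\mathbf e^\top\big(\boldsymbol\Sigma(\bar{\mathbf p})-2\rho\mathbf I\big)\mathbf e\Big]+o(\beta^2+\|\mathbf e\|^2).
$$

If $\chi<2\rho$, this quadratic form takes a negative value. If $\chi>2\rho$, it is positive definite in $(\beta,\mathbf e)$. In that case $L\ge L_\pi$ on an open neighborhood of $\bar{\boldsymbol\theta}$, with equality exactly at unigram points. These points are local minima, and Lemma 4(b) applies. ∎

**Lemma 6 (Flow with $\mathbf W=0$).** *Let $\boldsymbol\theta_0$ have $\mathbf W=0$.*

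*(a) If the loss ever falls below $L_\pi$, then $\boldsymbol\theta_0\in\mathcal I_\star$.*

*(b) Otherwise, the trajectory converges to a point $(0,\bar{\mathbf p},b_\pi,0)$, and $\operatorname{tr}\boldsymbol\Sigma(\bar{\mathbf p})$ is at most its initial value.*

*Proof.* (a) We may assume $L(\boldsymbol\theta_0)<L_\pi$. The set $\{\mathcal L\le L(\boldsymbol\theta_0)\}$ is compact and convex, and it is disjoint from $\{s=0\}$. So $\|\mathbf e_t\|$ is bounded away from zero. Strong convexity on this set gives $\|\mathbf g\|^2\ge\gamma(L-L_\star)$ for some $\gamma>0$.

By (10), $\|(g_n)_{n\ge1}\|=\|\dot{\mathbf p}\|/\|\mathbf e\|$ and $2|g_0|\|\mathbf e\|\le\|\dot{\mathbf e}\|+\|(g_n)_{n\ge1}\|\|\mathbf p\|$. Hence $\|\mathbf g\|\le C(1+\|\boldsymbol\eta\|)\|\dot{\boldsymbol\eta}\|$. While $L>L_\star$, we obtain

$$
-\frac d{dt}\sqrt{L-L_\star}=\frac{\|\dot{\boldsymbol\eta}\|^2}{2\sqrt{L-L_\star}}\ge\frac{\sqrt\gamma}{2C}\,\frac{\|\dot{\boldsymbol\eta}\|}{1+\|\boldsymbol\eta\|}.
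$$

Integrating shows that $\log(1+\|\boldsymbol\eta_t\|)$ is bounded. By (F4), the trajectory converges to a critical point. There $\mathbf g=0$, so it is a global minimum. Lemma 4 finishes the proof.

(b) Let $V=\frac14\|\mathbf u\|^2+\frac12(b-b_\pi)^2$. By (10) and the convexity of $\mathcal L$,

$$
\dot V=-g_0s-\sum_{n\ge1}g_n(c_n-b_\pi)\le L_\pi-L\le0.
$$

So the trajectory is bounded, and by (F4) it converges to a critical point. If $\mathbf e\ne0$ there, then (10) gives $\mathbf g=0$ and $L=L_\star<L_\pi$, a contradiction. Hence $\mathbf e=0$, and then $b=b_\pi$ by (1).

Finally, $\operatorname{tr}\boldsymbol\Sigma=\frac1{2N^2}\sum_{n,j}\|\mathbf p_n-\mathbf p_j\|^2$. Since $\Lambda$ is convex in $c$,

$$
\frac d{dt}\|\mathbf p_n-\mathbf p_j\|^2=-2(g_n-g_j)(c_n-c_j)\le0. \qquad∎
$$

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 3

**(i)** Here $\mu<0$. By (1) and convexity, $\Lambda(s,c)\ge L_\pi-\mu s/2\ge L_\pi$ for $s\ge0$. So Lemma 6(b) applies to every point with $\mathbf W=0$. The limit has $\chi\ge0>2\rho$, and Lemmas 5 and 4(a) give the claim.

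**(ii)** Suppose that $(\boldsymbol\eta_0,0)\notin\mathcal I_\star$. By Lemma 6, its trajectory converges to a unigram point. If the trace condition holds initially, then $\chi<2\rho$ at the limit. If $N\le d$, then $\boldsymbol\Sigma$ is singular, so again $\chi=0<2\rho$. By Lemma 5, $\nabla^2L_0$ has a negative eigenvalue at the limit.

The time-one map of (10) is smooth, with invertible Jacobian. At a critical point this Jacobian is $\exp(-\nabla^2L_0)$. By (F5), such $\boldsymbol\eta_0$ form a null set.

If $N>d$, we can choose $\bar{\mathbf p}$ with $\boldsymbol\Sigma(\bar{\mathbf p})=\chi\mathbf I$ for any $\chi>2\rho$. By Lemma 5, a whole neighborhood of $(0,\bar{\mathbf p},b_\pi,0)$ lies in $\mathcal I_{\min}$. So the bound $2d\rho$ cannot be increased.

**(iii)** Let $\mathbf W'$ list the matrix entries that are not weights of the chosen neuron. Every head and every other neuron contains two factors from $\mathbf W'$. As in Lemma 3, their contribution to the loss has local Lipschitz constant $O(\|\mathbf W'\|)$. Hence $\mathbf W'$ stays zero. While the chosen neuron is active on all inputs, the remaining parameters follow a smooth gradient flow.

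This flow preserves the form $\mathbf e=e\boldsymbol\omega$, $\mathbf p_n=y\boldsymbol\omega$, with neuron weights $w\boldsymbol\omega^\top$ and $-w\boldsymbol\omega$. Indeed, at such a point the gradients in these vectors are all parallel to $\boldsymbol\omega$. Those in the $\mathbf p_n$ are equal by stationarity, and those in the two neuron weights are opposite. In these coordinates $L=\Lambda(s,c)$, where

$$
s=e^2(1-w^2),\qquad c=ey(1-w^2)+b,\qquad \dot b=-\Lambda_c,\qquad \dot w=w(e^2\Lambda_s+ey\Lambda_c).
$$

Initially $s=c=0$ and $L=\log2$. There are constants $S,\gamma>0$, depending only on $\mathcal K$, such that $|s|\le S$ and $\|\nabla\Lambda\|^2\ge\gamma(\Lambda-L_\star)$ on $\{\Lambda\le\log2\}$.

Let $R\ge2$, and consider the region where $e,y\in(R/2,2R)$ and $w>1/2$. The neuron is active there, and $|\Lambda_s|\le2|\dot w|+4|\dot b|$. So $\|\nabla\Lambda\|\le7\|\dot{\boldsymbol\theta}\|$, which gives

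$$
-\frac d{dt}\sqrt{L-L_\star}\ge\frac{\sqrt\gamma}{14}\|\dot{\boldsymbol\theta}\|
$$

while $L>L_\star$. Within the region, the trajectory thus has length at most $14\sqrt{(\log2)/\gamma}$, and $|1-w^2|\le4S/R^2$. For large $R$ it cannot leave the region. It converges to a point with $\nabla\Lambda=0$, which is a global minimum. Lemma 4 gives $\boldsymbol\theta^R\in\mathcal I_\star$. ∎

### C.2 Proof of Theorem 2

By Thm. 3(i), when $p+q>1$ the open set $\mathcal I_{\min}$ contains the origin. A Gaussian tail bound proves (i).

Now let $p+q<1$, so that $\mu>0$. By (1), (10) and Lemma 3, on bounded sets we have

$$
\begin{aligned}
\dot{\mathbf e}&=(\mu-2\pi_1r(b))\,\mathbf e-\frac{r(b)}N\sum_n\mathbf p_n+O(E),&\quad \dot b&=-r(b)+O(\|\mathbf u\|^2),\\
\dot{\mathbf p}_n&=-\frac{r(b)}N\,\mathbf e+O(E),&\quad \dot{\mathbf W}&=O(\|\mathbf W\|\|\mathbf u\|^2),
\end{aligned}\tag{12}
$$

where $E=(\|\mathbf u\|^2+\|\mathbf W\|^2)\|\mathbf u\|$. All estimates below are uniform over the trajectories from $\varepsilon\boldsymbol\xi$.

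**Step 1: The bias settles.** Let $\hat b$ solve $\dot b=-r(b)$ with $\hat b(0)=0$. It tends to $b_\pi$ exponentially fast, so $r(\hat b)$ is integrable. Let $\hat{\mathbf u}=(\hat{\mathbf e},\hat{\mathbf p})$ solve the linear equations for $(\mathbf e,\mathbf p)$ in (12), with $b=\hat b$ and no error terms. Start it at the $\mathbf u$-component of $\boldsymbol\xi$.

This linear system has trace $d(\mu-2\pi_1r(\hat b))$. By Liouville's formula, the determinant of its fundamental matrix tends to infinity. So the initial values with bounded solutions form a proper subspace, and $\hat{\mathbf u}$ is unbounded for almost every $\boldsymbol\xi$. Fix such a $\boldsymbol\xi$.

Suppose that $\|\hat{\mathbf e}\|\le\|\hat{\mathbf p}\|$ at all large times. Then $\|\dot{\hat{\mathbf p}}\|\le|r(\hat b)|\|\hat{\mathbf p}\|$, and $\hat{\mathbf u}$ would be bounded. Therefore, for each $\delta>0$ we can fix $T$ with

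$$
\|\hat{\mathbf e}(T)\|>\|\hat{\mathbf p}(T)\|,\qquad |\hat b(T)-b_\pi|<\delta^2 .
$$

By (9), the true trajectories remain in a bounded set on $[0,T]$. Grönwall's inequality applied to (12) gives, in turn, $\|\mathbf u\|+\|\mathbf W\|=O(\varepsilon)$, then $b-\hat b=O(\varepsilon)$, and then $\mathbf u-\varepsilon\hat{\mathbf u}=O(\varepsilon^2)$. For small $\varepsilon$, we thus have at time $T$

$$
\|\mathbf p\|<\|\mathbf e\|=\Theta(\varepsilon),\quad \|\mathbf W\|=O(\varepsilon),\quad |b-b_\pi|<\delta^2,\quad L\le L_\pi+\delta^4/8+o(1). \tag{13}
$$

The last bound uses $\Lambda_{cc}\le1/4$.

**Step 2: The embedding grows.** Let $T'$ be the first time after $T$ at which one of

$$
\|\mathbf p\|<\|\mathbf e\|,\qquad \|\mathbf W\|<\delta,\qquad |b-b_\pi|<\delta,\qquad \|\mathbf e\|<\delta \tag{14}
$$

fails. In this step, $C$ denotes constants obtained from (12) on the unit ball around $\boldsymbol\theta_\pi=(0,0,b_\pi,0)$. They do not depend on $\delta$, $T$ or $\varepsilon$. On $[T,T')$,

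$$
\|\dot{\mathbf e}-\mu\mathbf e\|\le C\delta\|\mathbf e\|,\qquad \|\dot{\mathbf p}\|\le C\delta\|\mathbf e\|. \tag{15}
$$

Take $\delta$ small. Then $\frac d{dt}\|\mathbf e\|\ge\frac\mu2\|\mathbf e\|$, and $\|\mathbf e\|-\|\mathbf p\|$ increases. In particular, $T'<\infty$ and $\int_T^{T'}\|\mathbf e\|^2dt\le\delta^2/\mu$.

By (12) and (13), $\|\mathbf W\|$ therefore remains $O(\varepsilon)$. Since $r(b)$ has the sign of $b-b_\pi$, we also get $|b-b_\pi|\le C\delta^2<\delta$. So only the last inequality in (14) can fail, and $\|\mathbf e(T')\|=\delta$. By (F2),

$$
L(\boldsymbol\theta_T)-L(\boldsymbol\theta_{T'})\ge\int_T^{T'}\Big(\frac d{dt}\|\mathbf e\|\Big)^2dt\ge\frac\mu4\big(\delta^2-\|\mathbf e(T)\|^2\big).
$$

**Step 3: Convergence.** Assume also that $\delta^2<\mu$. By (13) and Step 2, as $\varepsilon\to0$ the distance from $\boldsymbol\theta_{T'}$ to the compact set

$$
K=\big\{\mathbf W=0,\ \ \|\boldsymbol\theta-\boldsymbol\theta_\pi\|\le2\delta,\ \ L\le L_\pi-\mu\delta^2/8\big\}
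$$

tends to zero. By Lemma 6(a), $K$ lies in the open set $\mathcal I_\star$. So for small $\varepsilon$, every trajectory from $\varepsilon\boldsymbol\xi$ meets $\mathcal I_\star$. Hence $\varepsilon\boldsymbol\xi\in\mathcal I_\star$. The probability statement follows by bounded convergence.

**Step 4: The escape time.** Given $l\in(L_\star,L_\pi)$, take $\delta$ so small that $L>l$ within distance $2\delta$ of $\boldsymbol\theta_\pi$. The time $T_l$ at which the loss first falls below $l$ is then at least $T'$. Lemma 4(a) with $U=\{L<l\}$, together with the compactness of $K$, gives $T_l\le T'+O(1)$. By (13) and (15),

$$
\frac{\log(1/\varepsilon)}{\mu+C\delta}-O(1)\le T'\le\frac{\log(1/\varepsilon)}{\mu-C\delta}+O(1).
$$

Letting $\varepsilon\to0$ and then $\delta\to0$ gives $T_l/\log(1/\varepsilon)\to1/\mu$. ∎
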